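\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{Local price equilibria under group network effects:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Groups of consumers influence each other's purchases. When does this let two
price-setting firms both earn a profit? Soeiro and Pinto (2021) give sufficient
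conditions for a local subgame-perfect equilibrium of this kind, for $C^2$
network effects, a covered market and no costs. We give a short, self-contained
proof of their theorem. One fixed-point equation describes the consumers'
response, and a difference of squares rules out small deviations by either
firm. Neither demand nor profit is differentiated. One sign in their definition
of the curvature of demand has to be corrected: we show that the statement is
false with the sign as printed.
\end{abstract}

\section{Introduction}

Take a market in which two firms post prices and consumers then choose between
them, each caring about who else makes the same choice. If consumers only count
heads, positive network effects tend to sharpen competition and negative ones to
soften it \citep{GST}. If they belong to groups, as in \citet{BD}, the pattern
of influence among the groups matters as well.

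\citet{SP21} treat any finite number of groups and any $C^2$ network effects.
Their main theorem starts from a consumption profile in which some groups are
divided between the firms, and attaches a pair of prices to it. Suppose that the
profile is a consumer equilibrium at those prices, that undivided groups have
strict preferences, and that the first two derivatives of the network effects
satisfy a condition called realizability. Then the outcome is a local
subgame-perfect equilibrium (SPE) with positive profits (SPE+). Deviations are
judged along the continuous response of consumers, which they interpret as the
imagined demand curve of \citet{Kaldor}.

Their proof obtains a $C^2$ response from the implicit function theorem. It
differentiates the indifference conditions, solves the resulting system by
Cramer's rule, differentiates again and solves a second system. First- and
second-order conditions must then be checked for each firm. We know of no other
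proof of the general statement. The later note of \citet{SP23} deals with two
groups of equal size and linear effects, where demand can be written explicitly.

The proof given here starts from a reading of the candidate prices: they are the
prices at which, if demand were linear, changing a price from $p$ to $p+h$ would
yield a profit proportional to $(p+h)(p-h)$. So it is enough to know how far
demand is from linear. We write the consumers' equilibrium condition as
\[
\text{response}=\text{linear response}+\text{error},
\]
where the error is an explicit function of the response that vanishes to first
order. This one equation gives existence, uniqueness and continuity of the
response, and substituting it into itself gives the size of the error. The
smoothness of the response, both implicit differentiations, the determinants and
the derivative tests are no longer needed.

The tools are Taylor's formula, the mean value inequality and the contraction
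principle, and the way we handle the equation is classical. Solving it by
contraction is the opening step of the textbook proof of the inverse function
theorem \citep[Theorem~9.24]{Rudin}, an approach that goes back to
\citet{Goursat}. The substitution is the usual reversion of a series. The model,
the theorem and the observation that undivided groups do not react to small
changes are due to Soeiro and Pinto.

One correction is unavoidable. Their constant $R_S$ is meant to be the second
derivative of demand, but a minus sign that appears in their appendix is missing
from the formula that defines it. We restore the sign and add no hypothesis.
Example~\ref{ex:sign} shows that the theorem fails without this correction.

Section~\ref{s:model} contains the model, the theorem and its proof, apart from
one lemma that is proved in the appendix. Section~\ref{s:dis} examines the sign
and the smoothness that the argument uses, and Section~\ref{s:conc} concludes.
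The symbol $\equiv$ marks a definition, and $|\cdot|$ is the Euclidean norm.

\section{Model and main theorem}\label{s:model}

Firms $a$ and $b$ produce at no cost and simultaneously choose nonnegative
prices $\bp\equiv(p_a,p_b)$. A continuum of consumers is divided into $g$ groups
with positive masses $\mm\equiv(m_1,\dots,m_g)$. Having seen the prices, every
consumer buys from exactly one firm. A \emph{profile} $\bs\in[0,1]^g$ lists the
share of each group that buys from $a$. Network effects are described by a $C^2$
map $v:[0,1]^g\to\R^g$, where $v_i(\bs)$ is the advantage of $a$ over $b$,
before prices, for a member of group $i$.

The profile $\bs$ is a second-stage Nash equilibrium (NE) at $\bp$ when, for
every $i$,
\[
s_i>0\ \Rightarrow\ v_i(\bs)\ge p_a-p_b,
\qquad
s_i<1\ \Rightarrow\ v_i(\bs)\le p_a-p_b .
\]
Write $Q(\bp)$ for the set of these profiles.

\subsection{Equilibrium notion (SPE)}

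Since $Q(\bp)$ may have several elements, a firm needs a forecast of the
response to a deviation. A \emph{local selection} at $\bp^*$ is a map $q$,
defined for prices near $\bp^*$, with $q(\bp)\in Q(\bp)$. It gives the firms the
demands
\[
D_a(p_a)\equiv\mm\cdot q(p_a,p_b^*),\qquad
D_b(p_b)\equiv\mm\cdot\bigl(\one-q(p_a^*,p_b)\bigr),
\]
and the profits $\Pi_j(p_j)\equiv p_jD_j(p_j)$. The triple
$\bigl(\bp^*,q(\cdot,p_b^*),q(p_a^*,\cdot)\bigr)$ is a \emph{local SPE} if
$p_j^*$ is a local maximizer of $\Pi_j$ for $j=a,b$. It is a \emph{local SPE+}
if, in addition, both profits are positive.

\subsection{Results (SPE+)}

For a profile $\sg$, let $S\equiv\{i:0<\sigma_i<1\}$. The profile is called a
\emph{split} when $S$ is nonempty. In that case both of the quantities
\[
D_a^*\equiv\mm\cdot\sg,\qquad D_b^*\equiv\mm\cdot(\one-\sg)
\]
are positive.

\begin{definition}
A split $\sg$ is \emph{stable} when the numbers $v_i(\sg)$, $i\in S$, share a
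common value, and no $v_i(\sg)$ with $i\notin S$ takes that value.
\end{definition}

We regard $\R^S$ as the set of vectors in $\R^g$ that vanish outside $S$, and
put $v_S\equiv(v_i)_{i\in S}$. Let $J$ be the Jacobian of $v_S$ and $H_i$ the
Hessian of $v_i$, both taken at $\sg$ with respect to the variables in $S$.
Write $H(\bx)\equiv(\bx^{T}H_i\bx)_{i\in S}$ for $\bx\in\R^S$. When $J$ is
invertible, define\footnote{\citet{SP21} write the entries of $J^{-1}$ as
cofactors divided by $\det J$. Their $\bk$ and $K_S$ are the same as here. Their
printed $\br$ lacks the minus sign; see Section~\ref{s:sign}.}
\begin{equation}\label{e:def}
\bk\equiv J^{-1}\one,\qquad \br\equiv-J^{-1}H(\bk),\qquad
K_S\equiv\mm\cdot\bk,\qquad R_S\equiv\mm\cdot\br .
\end{equation}

\begin{lemma}\label{l:resp}
Let $\sg\in Q(\bp^*)$ be a stable split with $J$ invertible. A continuous local
selection with $q(\bp^*)=\sg$ exists, and any two agree near $\bp^*$. Near
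$\bp^*$ it depends only on $t\equiv(p_a-p_b)-(p_a^*-p_b^*)$, and
\[
q(\bp)=\sg+t\,\bk+\tfrac12t^2\,\br+o(t^2).
\]
\end{lemma}

All the assertions come from the single equation~\eqref{e:fix} in the appendix.

\begin{definition}\label{d:real}
A split $\sg$ is \emph{realizable} when $J$ is invertible (so that $K_S$ and
$R_S$ are defined), $K_S<0$, and
\begin{equation}\label{e:real}
-\frac1{D_b^*}<\frac{R_S}{2K_S^2}<\frac1{D_a^*}.
\end{equation}
\end{definition}

Whenever $K_S<0$, the candidate prices for $\sg$ are
$\psi(\sg)\equiv(D_a^*,D_b^*)/(-K_S)$.

\begin{theorem}[Soeiro and Pinto, with $R_S$ as in \eqref{e:def}]\label{t:main}
Suppose that the split $\sg$ is stable and realizable, and is a second-stage NE
at $\bp^*\equiv\psi(\sg)$. Then there is a continuous local selection $q$ with
$q(\bp^*)=\sg$, unique near $\bp^*$, and
$\bigl(\bp^*,q(\cdot,p_b^*),q(p_a^*,\cdot)\bigr)$ is a local SPE+. Both local
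maxima are strict.
\end{theorem}

\begin{proof}
Prices and profits are positive, since $D_j^*>0$ and $K_S<0$.
Lemma~\ref{l:resp} supplies $q$ and shows that, for small $t\ne0$,
\[
\mm\cdot q(\bp)=D_a^*+K_S\,t+c(t)\,t^2,
\qquad\text{where } c(t)\to R_S/2 \text{ as } t\to0 .
\]
Let firm $j$ alone change its price by a small $h\neq0$. Then $t=\pm h$, with
upper signs for $a$ and lower signs for $b$ throughout. As $D_j^*=-K_Sp_j^*$,
the demand of firm $j$ becomes $-K_S(p_j^*-h)\pm c(t)h^2$. Multiplying by the
price $p_j^*+h$ and subtracting $\Pi_j(p_j^*)=-K_S(p_j^*)^2$ gives
\begin{equation}\label{e:gain}
\Pi_j(p_j^*+h)-\Pi_j(p_j^*)=h^2\bigl[K_S\pm(p_j^*+h)\,c(t)\bigr].
\end{equation}
As $h\to0$, the bracket tends to
\begin{equation}\label{e:lim}
K_S\pm\frac{p_j^*R_S}{2}=K_S\left(1\mp D_j^*\,\frac{R_S}{2K_S^2}\right),
\end{equation}
which is negative by \eqref{e:real} and $K_S<0$. Every sufficiently small
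deviation therefore lowers the deviator's profit.
\end{proof}

\section{Discussion and examples}\label{s:dis}

The proof invites two questions: (i) does the sign of $R_S$ matter? (ii) how
much smoothness has been used? Theorem~\ref{t:main} does not rely on anything in
this section.

\subsection{(i) The sign of $R_S$}\label{s:sign}

By Lemma~\ref{l:resp}, the quadratic coefficient of demand in own price is
$R_S/2$ for firm $a$ and $-R_S/2$ for firm $b$. Each inequality in
\eqref{e:real} thus belongs to one firm. If one of them is strictly reversed and
the other hypotheses are kept, then \eqref{e:lim} is positive for that firm, and
its profit has a strict local minimum.

The appendix of \citet{SP21} reaches the system $J\br=-H(\bk)$ for the second
derivative of the response in $p_a$, in agreement with \eqref{e:def}. The minus
sign is lost in the last step, and the definition in their Section~2.2 reads
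$\br=J^{-1}H(\bk)$. The difference matters already with one group.

\begin{example}[The printed sign]\label{ex:sign}
Let $g=1$, $m_1=1$, $\sigma=\frac34$ and
\[
v\bigl(\tfrac34+x\bigr)=\tfrac12-x+2x^2,\qquad -\tfrac34\le x\le\tfrac14 .
\]
The split is stable, $J=K_S=-1$, and $\psi(\sigma)=(\frac34,\frac14)$. Since
$v(\sigma)=\frac12$ equals the price difference, $\sigma\in Q(\psi(\sigma))$.
The printed formula gives $R_S=-4$. Condition \eqref{e:real} would then read
$-4<-2<\frac43$, and the split would be realizable.

However, $v$ is strictly decreasing, so there is only one NE at each pair of
prices. Against $p_b=\frac14$, firm $a$ can charge $\frac34-x+2x^2$, sell
$\frac34+x$, and earn
\[
\tfrac9{16}+\tfrac12x^2+2x^3>\tfrac9{16}\qquad\text{for }0<|x|<\tfrac14 .
\]
No selection makes this outcome a local SPE. With \eqref{e:def} we have $R_S=4$,
and \eqref{e:real} fails, as it should.
\end{example}

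The two signs give the same condition when $R_S=0$ or $D_a^*=D_b^*$. In
particular, the correction does not affect the examples of \citet{SP21}, in all
of which $v$ is affine.

\subsection{(ii) Smoothness}

When $v$ is affine, the error $E$ of the appendix vanishes, and so does $c$.
Equation~\eqref{e:gain} then says that a small deviation $h$ costs either firm
exactly $|K_S|h^2$.

\begin{example}[Positive effects; matrix from \citealp{SP21}, Example~2]
Let $\mm=(1,1)$, $\sg=(\frac12,\frac12)$ and
\[
v(\bs)=\begin{pmatrix}1&2\\3&5\end{pmatrix}(\bs-\sg).
\]
Then $\bk=(-3,2)$, $K_S=-1$, $\bp^*=(1,1)$ and $q(\bp)=\sg+t\bk$. A firm that
deviates by $h$, with $|h|<\frac16$, earns $(1+h)(1-h)$.
\end{example}

In general, the proof uses the $C^2$ assumption only through three consequences:
$v$ is continuous; the map $\bx\mapsto v_S(\sg+\bx)$ is $C^1$ near
$\zero\in\R^S$; and
\[
v_S(\sg+\bx)=v_S(\sg)+J\bx+\tfrac12H(\bx)+o(|\bx|^2)
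\]
for some vector $H$ of quadratic forms. With this $H$ in \eqref{e:def},
Theorem~\ref{t:main} therefore holds under these three conditions alone. This
includes games to which the second-derivative test does not apply.

\begin{example}[No second derivative]
Let $g=1$, $m_1=1$, $\sigma=\frac12$ and $v(\frac12+x)=-x+x^3\sin(1/x)$, with
$v(\frac12)=0$. The three conditions hold with $J=-1$ and $H=0$, so the prices
$(\frac12,\frac12)$ give a local SPE+. Here
$v'(\frac12+x)=-1-x\cos(1/x)+3x^2\sin(1/x)$, which has no derivative at $x=0$.
The response is the local inverse of $v$, so neither demand nor profit has a
second derivative at the equilibrium.
\end{example}

\section{Conclusion}\label{s:conc}

At the candidate prices, the linear part of demand makes a deviation $h$ cost
$|K_S|h^2$. The nonlinear part moves a mass of about $R_Sh^2/2$ consumers from
firm $b$ to firm $a$, whichever firm deviates. Condition \eqref{e:real} says
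that this transfer is worth less than that cost to the firm that receives it.
The theorem amounts to this comparison.

Like the original, the result is local and concerns the continuous selection.
Large deviations need separate arguments, such as those of \citet{SP23} for two
groups with linear effects.

\appendix
\section{Proof of Lemma \ref{l:resp}}

We use the contraction principle in the following form
\citep[Theorem~9.23]{Rudin}: a $\frac12$-Lipschitz map of a closed Euclidean
ball into itself has exactly one fixed point.

\begin{proof}
For $\bx\in\R^S$ near $\zero$, the vector $\sg+\bx$ is a profile. Define
\[
E(\bx)\equiv\bx-J^{-1}\bigl(v_S(\sg+\bx)-v_S(\sg)\bigr).
\]
Then $E(\zero)=\zero$ and $E'(\zero)=0$, and Taylor's formula gives
\begin{equation}\label{e:taylor}
E(\bx)=-\tfrac12J^{-1}H(\bx)+o(|\bx|^2).
\end{equation}

\emph{The equation.} At $(\bp^*,\sg)$ the groups in $S$ are indifferent and have
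shares in $(0,1)$. By stability, every other group strictly prefers the firm it
buys from. Interior shares and strict preferences persist for all $(\bp,\bs)$
near $(\bp^*,\sg)$. For such pairs, $\bs\in Q(\bp)$ therefore holds exactly when
the groups outside $S$ keep their choice and those in $S$ remain indifferent.
This means that $\bs=\sg+\bx$ with $\bx\in\R^S$ and
$v_S(\sg+\bx)-v_S(\sg)=t\one$. After multiplication by $J^{-1}$, the last
condition reads
\begin{equation}\label{e:fix}
\bx=t\,\bk+E(\bx).
\end{equation}

\emph{Its solution.} Take a closed ball $B\subset\R^S$ about $\zero$, of radius
$\rho$ so small that the description above applies for $\bx\in B$ and $\bp$ near
$\bp^*$, and that $\|E'\|\le\frac12$ on $B$. By the mean value inequality, the
right-hand side of \eqref{e:fix} is $\frac12$-Lipschitz on $B$, and it maps $B$
into $B$ when $|t\bk|\le\rho/2$. So \eqref{e:fix} then has exactly one solution
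$\bx(t)\in B$, and $\bx(0)=\zero$. Subtracting \eqref{e:fix} at $t$ and at $t'$
gives
\[
|\bx(t)-\bx(t')|\le2\,|\bk|\,|t-t'|.
\]
Hence $q(\bp)\equiv\sg+\bx(t)$ is a continuous local selection. If $\tilde q$ is
another with $\tilde q(\bp^*)=\sg$, then for $\bp$ near $\bp^*$ the vector
$\tilde q(\bp)-\sg$ lies in $B$ and solves \eqref{e:fix}, so it equals $\bx(t)$.

\emph{Substitution.} Taking $t'=0$ above gives $\bx(t)=O(|t|)$. By
\eqref{e:taylor} and \eqref{e:fix} it follows that $\bx(t)=t\bk+O(t^2)$, and so
$H(\bx(t))=t^2H(\bk)+O(|t|^3)$. The same two equations now yield
\[
\bx(t)=t\,\bk-\tfrac12t^2J^{-1}H(\bk)+o(t^2)
      =t\,\bk+\tfrac12t^2\,\br+o(t^2).\qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem[Banerji and Dutta(2009)]{BD}
A.~Banerji and B.~Dutta (2009).
Local network externalities and market segmentation.
\emph{International Journal of Industrial Organization} 27(5), 605--614.

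\bibitem[Goursat(1903)]{Goursat}
\'E.~Goursat (1903).
Sur la th\'eorie des fonctions implicites.
\emph{Bulletin de la Soci\'et\'e Math\'ematique de France} 31, 184--192.

\bibitem[Grilo et~al.(2001)]{GST}
I.~Grilo, O.~Shy and J.-F.~Thisse (2001).
Price competition when consumer behavior is characterized by conformity or
vanity.
\emph{Journal of Public Economics} 80(3), 385--408.

\bibitem[Kaldor(1934)]{Kaldor}
N.~Kaldor (1934).
Mrs.\ Robinson's ``Economics of Imperfect Competition''.
\emph{Economica} 1(3), 335--341.

\bibitem[Rudin(1976)]{Rudin}
W.~Rudin (1976).
\emph{Principles of Mathematical Analysis}, 3rd edition. McGraw-Hill.

\bibitem[Soeiro and Pinto(2021)]{SP21}
R.~Soeiro and A.~A.~Pinto (2021).
Group network effects in price competition. arXiv:2110.05891.

\bibitem[Soeiro and Pinto(2023)]{SP23}
R.~Soeiro and A.~A.~Pinto (2023).
Two is enough: a flip on Bertrand through positive network effects.
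arXiv:2312.02865.

\end{thebibliography}
\end{document}
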